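# Sharp limits on normal approximation bounds for quasi-MLE with dependence under group sequential sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar score statistic computed at a fixed number $K\ge2$ of analyses, with independent groups and arbitrary dependence within groups. Suppose that at each analysis it is within Kolmogorov distance $\varepsilon$ of its normal limit. We show that the worst-case error of the joint normal approximation has exact order $1/\log(1/\varepsilon)$ in Kolmogorov distance, and $(\log(1/\varepsilon))^{-3/2}$ for test functions with three bounded derivatives. For $K=2$ we find the sharp constant at every one-sided stopping boundary. The lower bounds are attained by quasi-maximum likelihood estimators for which a recent bound of Aronowitz and Bartroff is $O(n^{-1/2})$, so that bound fails under the dependence it allows. For the intercept-only Poisson model with independent, possibly non-identically distributed group effects and fixed design effects, we determine the exact power rate that replaces the logarithm.

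## 1 Introduction and background

A group sequential trial recomputes an estimator each time a new group of observations arrives, and stops when the estimator crosses a boundary. The boundary is calibrated with a multivariate normal law, justified for independent observations by Jennison and Turnbull (1997). Aronowitz and Bartroff (2025) bounded the error of this approximation at the rate $n^{-1/2}$.

Aronowitz and Bartroff (2026), hereafter AB, consider quasi-maximum likelihood estimators (QMLEs) when groups are independent but observations within a group are not. They restrict this dependence only through the fixed-sample conditions of White (1996), chiefly a central limit theorem for the cumulative score. Under these conditions they state a joint limit theorem and a non-asymptotic bound, and apply both to Poisson regression with random group effects.

This paper determines the best bound that hypotheses of this kind can support. We grant the fixed-sample central limit theorem an accuracy $\varepsilon$ at every analysis, for instance the Berry–Esseen accuracy $n^{-1/2}$, and ask how accurate the joint approximation must then be. For a scalar parameter and a fixed design there are three answers.

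1. Under arbitrary within-group dependence, the worst error in a one-sided crossing probability has order $1/\log(1/\varepsilon)$. With two analyses having correlation $\rho$, it is asymptotic to
$$\frac{\pi}{12}\,\frac{\sqrt{1-\rho^2}\,\operatorname{artanh}\rho}{\log(1/\varepsilon)}$$
(Theorem 2.1).
2. AB's Theorem 2.2 is false as stated. Its right side can be $O(n^{-1/2})$ while its left side is at least of order $(\log n)^{-3/2}$, even though the QMLE obeys a Berry–Esseen bound at every sample size (Corollary 2.1).
3. If each group's score contains independent normal noise with a fixed share of its variance, the worst error is $\varepsilon^{\vartheta+o(1)}$ for an explicit $\vartheta\in(0,1)$ (Theorem 2.2). This gives the exact exponent in the intercept-only Poisson mixed model (Corollary 3.1).

The closest antecedent is the stability theory of Cramér's (1936) decomposition theorem. If a sum of two independent variables is within $\varepsilon$ of a normal law, then under a nondegeneracy condition each summand is within $O((\log(1/\varepsilon))^{-1/2})$ of one (Sapogov, 1959). This order is sharp (Maloshevskii, 1968). Applying that theory group by group gives only the square root of our Kolmogorov rate, and no sharp constant. Bobkov, Chistyakov and Götze (2015) showed that stability remains logarithmic after adding normal noise, when only the total is controlled.

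### 1.1 Other related literature

Fixed-sample Berry–Esseen bounds of the kind we assume are known under weak dependence; see Jirak (2020). Our problem reduces to Gaussian deconvolution, for which Butucea and Tsybakov (2004) give sharp statistical rates over smoothness classes. Here no smoothness is assumed, and the sharp constants come from positivity.

Wu and Verdú (2010) used Gauss quadrature to approximate a normal law by a finite normal mixture, and Ma, Wu and Yang (2024) found the best exponent for that problem up to constant factors. Our discrete examples are scaled Gauss–Hermite rules of the form used by Karvonen, Oates and Girolami (2021), with a different scale. Mehler's expansion is applied to related problems by Karvonen and Särkkä (2019) and Do and Dao (2026). The use of band-limited majorants goes back to Beurling and Selberg (see Vaaler, 1985), and Lemma C.2 is a local version of Hörmander's (1954) one-sided Bohr inequality. The main new tool is the deconvolution inequality in Proposition B.1.

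## 2 QMLEs and dependent data

### 2.1 Notation and fixed-sample accuracy

Observations $Y_1,\dots,Y_n$ fall into independent groups $G_1,\dots,G_K$, with cumulative sizes $n_1<\dots<n_K=n$ and $K\ge2$. The postulated likelihood $f$ factorizes over groups and has a scalar parameter with pseudo-true value $\theta^*$. Let $\hat\theta_j$ be the QMLE from the first $j$ observations, and put
$$S_k=n^{-1/2}\partial_\theta\log f(Y_1,\dots,Y_{n_k}\mid\theta^*),\qquad V_k=\sqrt n\,H_k(\hat\theta_{n_k}-\theta^*),$$
where $H_k=-n^{-1}\mathbb E\,\partial_\theta^2\log f(Y_1,\dots,Y_{n_k}\mid\theta^*)$. The increments $X_k=S_k-S_{k-1}$, with $S_0=0$, are independent.

Fix $0=t_0<t_1<\dots<t_K$ and let $s_k=t_k-t_{k-1}$. The normal approximation to $S$ and $V$ is the centered normal vector $B$ with $\operatorname{Cov}(B_j,B_k)=t_{j\wedge k}$. We use the distances
$$d_{\rm Kol}(S,B)=\sup_b|\mathbb P(S\le b)-\mathbb P(B\le b)|,\qquad d_3(S,B)=\sup_h|\mathbb Eh(S)-\mathbb Eh(B)|.$$
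Inequalities between vectors are coordinatewise. The second supremum is over functions bounded by $1$ together with their partial derivatives of order at most three.

Let $\mathcal C(\varepsilon)$ be the class of all random vectors $S$ with independent increments such that
$$d_{\rm Kol}(S_k,B_k)\le\varepsilon,\qquad k=1,\dots,K. \tag{1}$$
Throughout, $L=\log(1/\varepsilon)$ and $\varepsilon\to0$. The positive constants $c,C$, and those implied by $\asymp$, may depend on the fixed design.

Upper bounds for $S$ transfer to the QMLE under the usual linearization. Suppose that $V$ satisfies (1) and $\mathbb P(\max_k|V_k-S_k|>\varepsilon)\le\varepsilon$. Then $S\in\mathcal C(C\varepsilon)$, so each $S_k$ gives mass $O(\varepsilon)$ to intervals of length $2\varepsilon$. Hence $V$ is within $C\varepsilon$ of $S$ in both distances.

### 2.2 Sharp bounds

A one-sided test with boundary $b\in\mathbb R^K$ rejects unless $S\le b$. Write $F(b)=\mathbb P(B\le b)$ and $F_{ij}=\partial^2F/\partial b_i\partial b_j$, which is positive for $i\ne j$. The largest possible inflation and deflation of the test's level are
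$$\Delta^+(b)=\sup_{S\in\mathcal C(\varepsilon)}\{F(b)-\mathbb P(S\le b)\},\qquad \Delta^-(b)=\sup_{S\in\mathcal C(\varepsilon)}\{\mathbb P(S\le b)-F(b)\}.$$
For $k\ge2$ put
$$\rho_k=\sqrt{t_{k-1}/t_k},\qquad \Lambda_k=\frac{\pi^2}{6}\,s_k\rho_k\operatorname{artanh}\rho_k .$$

**Theorem 2.1.** *As $\varepsilon\to0$, the following hold.*

*(a)* $\ \sup_{\mathcal C(\varepsilon)}d_{\rm Kol}(S,B)\asymp L^{-1}$ *and* $\ \sup_{\mathcal C(\varepsilon)}d_3(S,B)\asymp L^{-3/2}$.

*(b) For each fixed $b\in\mathbb R^K$, all limit points of $L\Delta^-(b)$ and of $2L\Delta^+(b)$ lie between*
$$\max_{2\le k\le K}\Lambda_kF_{k-1,k}(b)\qquad\text{and}\qquad\sum_{k=2}^K\Lambda_k\sum_{i<k\le j}F_{ij}(b).$$

*(c) If $K=2$, then $\Delta^-(b)\sim2\Delta^+(b)\sim\Lambda_2F_{12}(b)/L$, and*
$$\sup_{\mathcal C(\varepsilon)}d_{\rm Kol}(S,B)\sim\frac{\pi\sqrt{1-\rho_2^2}\,\operatorname{artanh}\rho_2}{12L}.$$

The proof is in Appendix C. In the extremal examples, one group's score lies near a lattice with span of order $L^{-1/2}$. The earlier groups smooth this lattice out of every marginal law, but a boundary detects it by comparing consecutive analyses.

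The smooth rate $L^{-3/2}$ also holds for vector scores when (1) is measured in $d_3$; see Remark C.1.

A random-effects model cannot produce so coarse a lattice when a fixed share of each group's variance is sampling noise. To describe this case, fix *design effects* $D_k>1$ and put $r_k=s_k/D_k$. Let $\mathcal C_D(\varepsilon)$ consist of those $S\in\mathcal C(\varepsilon)$ for which
$$X_k=A_k+\sqrt{r_k}\,Z_k, \tag{2}$$
where the $Z_k$ are standard normal and all the $A_k,Z_k$ are independent. Define
$$\tilde\rho_k=\sqrt{\frac{t_{k-1}+r_k}{t_k}},\qquad \vartheta=\min_{2\le k\le K}\frac{\operatorname{artanh}\{1/(D_k\tilde\rho_k)\}}{\operatorname{artanh}\tilde\rho_k}\in(0,1). \tag{3}$$

**Theorem 2.2.** *For both $d=d_{\rm Kol}$ and $d=d_3$,*
$$\sup_{\mathcal C_D(\varepsilon)}d(S,B)=\varepsilon^{\vartheta+o(1)}.$$

The proof is in Appendix D.

### 2.3 Consequences for non-asymptotic bounds

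Suppose the individual normalized scores $\xi_i$ are centered. AB's Theorem 2.2 asserts that the $d_3$ distance from the standardized vector of QMLEs to $\mathcal N(0,I_K)$ is at most
$$\frac{R_1}{\sqrt n}+\frac{K^2\tau^2}{4}\sum_k\operatorname{SD}\Big(\sum_{i\in G_k}\xi_i^2\Big)+\frac{K^3\tau^3}{12}\sum_i\mathbb E|\xi_i-\xi_i'|^3+\frac{2\,\mathbb EQ}{\varepsilon_0}. \tag{4}$$
Here $\xi_i'$ is an independent copy of $\xi_i$, $\tau=\max_k\operatorname{Var}(X_k)^{-1/2}$ and $Q=\max_k|\hat\theta_{n_k}-\theta^*|$. For a normal location likelihood, $R_1=0$ and one may take $\varepsilon_0=1$.

**Corollary 2.1.** *Let $n_k=t_kn$, and postulate independent $\mathcal N(\theta,1)$ observations with $|\theta|\le1$. Each lower bound of Theorem 2.1, with $\varepsilon=n^{-1/2}$, is attained by $V$ for data whose law depends on $n$ and has the following properties.*

*(i) The groups are independent, the observations within each group are exchangeable, and $\theta^*=0$.*

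*(ii) $d_{\rm Kol}(\sqrt j\,\hat\theta_j,\mathcal N(0,1))\le Cj^{-1/2}$ for every $j\le n$.*

*(iii) The quantity (4) is $O(n^{-1/2})$, while the distance it is asserted to bound is at least $c(\log n)^{-3/2}$.*

The proof is in Appendix E. AB's limit conditions hold for the sequence obtained by continuing any one of these samples with independent standard normals, so (iii) contradicts their theorem for large $n$.

The step that fails is the construction of the exchangeable pair in their Appendix C.1. Replacing one summand by an independent copy preserves the law of a sum of independent terms, but need not do so under dependence. In our example it turns a discrete group total into a continuous one.

## 3 Poisson regression with random group effects

### 3.1 Set up

Take AB's Poisson model with an intercept only. Given independent effects $U_k$ with $\mathbb Ee^{U_k}=1$, the observations are independent with
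$$Y_i\sim\text{Poisson}(e^{\theta_0+U_k}),\qquad i\in G_k.$$
Unlike AB, we allow the $U_k$ to have different laws. The postulated model ignores the effects. Thus $\hat\theta_j$ is the logarithm of the sample mean, clipped to a compact interval with $\theta_0$ in its interior.

Put $r_k=e^{\theta_0}|G_k|/n$. Then $H_k=r_1+\dots+r_k$ and
$$s_k:=\operatorname{Var}X_k=r_kD_k,\qquad D_k=1+nr_k\operatorname{Var}(e^{U_k}).$$
AB's regularity condition (C6) requires the score variance to stay bounded. We therefore hold $r_k$ and $D_k>1$ fixed as $n\to\infty$, and let the laws of the $U_k$ depend on $n$.

### 3.2 The exact exponent

**Corollary 3.1.** *Fix a sufficiently large $C_0$. Consider all laws of the effects as above for which $d_{\rm Kol}(V_k,B_k)\le C_0n^{-1/2}$ for every $k$. Over these laws, for both $d=d_{\rm Kol}$ and $d=d_3$,*
$$\sup d(V,B)=n^{-\vartheta/2+o(1)},$$
*with $\vartheta$ given by (3). If $K=2$, $\operatorname{Var}(e^{U_1})=\operatorname{Var}(e^{U_2})$ and $r_2^2\ge r_1(t_1+r_2)$, the same holds over identically distributed effects.*

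The proof is in Appendix E. The last case lies within AB's own model. It includes, for example, group sizes in the ratio $1:3$ with $D_1\le6$. The examples there have $\mathbb EQ^4=O(n^{-2})$ and $\operatorname{Var}(e^{U_k})=O(1/n)$. Every term of the bound in AB's Corollary 3.1 is then $O(n^{-1/2})$, so that bound fails as well.

## 4 Numerical example

Take two groups of equal size and equal variance. Under arbitrary dependence, Theorem 2.1 gives a worst Kolmogorov error asymptotic to $0.163/L$.

Consider Pocock's one-sided test at level $0.025$, with critical value $2.178$ at both analyses. To leading order, its true level can range from $0.025-0.0101/L$ to $0.025+0.0051/L$. These deviations are modest, but halving them requires squaring $\varepsilon$.

Table 1 evaluates (3) for a common design effect $D$. It also shows the exponent $1/(D+1)$ that results from simply dividing characteristic functions. At $D=2$ we have $\vartheta=1/2$ exactly, so Berry–Esseen accuracy at both analyses guarantees joint accuracy $n^{-1/4+o(1)}$ and no more.

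| $D$ | 1.1 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\vartheta$ | .746 | .602 | .500 | .256 | .142 |
| $1/(D+1)$ | .476 | .400 | .333 | .167 | .091 |

*Table 1. The sharp exponent for two equal groups.*

## 5 Conclusions

Independence between groups converts fixed-sample normality into joint normality, but in the worst case only at a logarithmic rate. In the Poisson mixed model with fixed design effects the rate is a power of $n$, still slower than $n^{-1/2}$. A joint bound of order $n^{-1/2}$ therefore needs a further hypothesis, such as a Berry–Esseen bound for each group separately. For $K\ge3$ we have found the order and the exponent, but the constant in Theorem 2.1(b) only within explicit bounds.

## References

Aronowitz, J. and Bartroff, J. (2025). Finite-sample bounds to the normal limit under group sequential sampling. *Braz. J. Probab. Stat.*, 39:1–18.

Aronowitz, J. and Bartroff, J. (2026). Non-asymptotic bounds for quasi-MLE, misspecified models, and dependence under group sequential sampling. arXiv:2606.07499.

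Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2015). Stability of Cramér's characterization of normal laws in information distances. arXiv:1512.03571.

Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 41:405–414.

Do, N. T. and Dao, Q. H. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.*, 265:283–302.

Hörmander, L. (1954). A new proof and a generalization of an inequality of Bohr. *Math. Scand.*, 2:33–45.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.*, 12:981–983.

Jennison, C. and Turnbull, B. W. (1997). Group sequential analysis incorporating covariate information. *J. Amer. Statist. Assoc.*, 92:1330–1341.

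Jirak, M. (2020). A Berry–Esseen bound with (almost) sharp dependence conditions. arXiv:2008.07332.

Karvonen, T., Oates, C. J. and Girolami, M. (2021). Integration in reproducing kernel Hilbert spaces of Gaussian kernels. arXiv:2004.12654.

Karvonen, T. and Särkkä, S. (2019). Gaussian kernel quadrature at scaled Gauss–Hermite nodes. *BIT*, 59:877–902.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Maloshevskii, S. G. (1968). Sharpness of an estimate of N. A. Sapogov on the stability problem of Cramér's theorem. *Theory Probab. Appl.*, 13:494–496.

Sapogov, N. A. (1959). On independent terms of a sum of random variables which is distributed almost normally. *Vestnik Leningrad. Univ.*, 14(19):78–105.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216.

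White, H. (1996). *Estimation, Inference and Specification Analysis*. Cambridge University Press.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. In *Proc. 48th Allerton Conference*.

## Appendix A. Classical results

Write $\gamma_s$ for $\mathcal N(0,s)$ and $\varphi_s$ for its density. The *spectrum* of $f$ is the support of $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$. Fix a real Schwartz function $\eta$ with spectrum in $[-1/2,1/2]$ and $\hat\eta=1$ near $0$, and put $\eta_T(x)=T\eta(Tx)$.

**Hermite functions** (Szegő, 1975; Indritz, 1961). The Hermite function $\chi_j$ is a polynomial of degree $j$ times $e^{-x^2/2}$, and has the parity of $j$. The $\chi_j$ are orthonormal in $L^2(\mathbb R)$, and $|\chi_j|\le1$. For $p>0$, Mehler's formula states that
$$\sum_{j\ge0}e^{-pj}\chi_j(x)\chi_j(z)=\frac{\exp\{-\frac12(x^2+z^2)\coth p+xz/\sinh p\}}{\sqrt{\pi(1-e^{-2p})}}. \tag{A.1}$$
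Uniformly on compact sets as $j\to\infty$ (Szegő, §8.22),
$$\chi_j(x)=\Big(\frac{2}{\pi^2j}\Big)^{1/4}\big\{\cos(\sqrt{2j+1}\,x-j\pi/2)+o(1)\big\}. \tag{A.2}$$

**Gauss quadrature** (Szegő, 1975). The $m$-point rule for the weight $e^{-x^2/2}$ is symmetric and has positive weights $w_i$. Its nodes $x_i\in[-2\sqrt m,2\sqrt m]$ are the zeros of $\chi_m(x/\sqrt2)$. It is exact up to degree $2m-1$, and does not overestimate the integral of a function whose $2m$th derivative is nonnegative.

**One-sided approximation** (Graham and Vaaler, 1981). For each $\lambda>0$ there are continuous integrable functions $f_\lambda^\pm$, with spectrum in $[-2\pi,2\pi]$, such that
$$f^-_\lambda(x)\le e^{-\lambda|x|}\le f_\lambda^+(x),\qquad\int f_\lambda^-=\operatorname{csch}\frac\lambda2,\qquad\int f_\lambda^+=\coth\frac\lambda2. \tag{A.3}$$

## Appendix B. A deconvolution inequality

Fix $s,t>0$. For $0<r\le t$ define $u$ and $p=p(r)\in(0,u]$ by
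$$\tanh u=\sqrt{\frac t{s+t}},\qquad\tanh p=\frac r{r+s}\coth u. \tag{B.1}$$
Note that $p(t)=u$. Let $\mu$ be a positive measure of mass at most one, and put $\nu=\mu-\gamma_s$. Constants may depend on $r,s,t$, but never on $\mu$.

**Lemma B.1.** *Let $f=\nu*\varphi_r$. If $\|f\|_\infty\le\varepsilon$, then $\|f\|_1\le C\varepsilon\sqrt L$. If $\mu$ is a probability measure and $d_{\rm Kol}(\mu*\gamma_r,\gamma_{s+r})\le\varepsilon$, then $\|f\|_\infty\le C\varepsilon L$.*

*Proof.* Since $\int f\le0$, we have $\|f\|_1\le2\int(-f)_+\le2\int(\varepsilon\wedge\varphi_{s+r})$, which gives the first claim. For the second, integration by parts gives $\|f*\eta_L\|_\infty\le C\varepsilon L$, and Fourier inversion gives $\|f-f*\eta_L\|_\infty\le Ce^{-cL^2}$. ∎

Rescaling the line leaves $u$ and $p$ unchanged, so in this appendix we take $s=\coth u$. Then $\coth p=1/r+\tanh u$, and comparing exponents in (A.1) gives
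$$\varphi_s(x)\varphi_r(y-x)=C_re^{-\omega_ry^2}\sum_{j\ge0}e^{-pj}\chi_j(x)\chi_j(\sigma_ry), \tag{B.2}$$
where $\sigma_r=\sinh p/r$ and $\omega_r=(r-\sinh p\cosh p)/(2r^2)$. Since $1/r\le\coth p-\tanh p$, we have $\omega_r\ge0$, with equality at $r=t$.

Write $\langle f\rangle_\nu=\int(f/\varphi_s)\,d\nu$, and similarly for other measures. Take $r=t$ in (B.2) and integrate against $\chi_j(\sigma_ty)\,dy$, then against $\nu(dx)/\varphi_s(x)$. This yields
$$|\langle\chi_j\rangle_\nu|\le Ce^{uj}\|\nu*\varphi_t\|_1. \tag{B.3}$$
Thus the smoothed measure controls the low Hermite coefficients. The next result uses positivity of $\mu$ to control the remaining part.

**Proposition B.1.** *Let $N$ be sufficiently large, and suppose that $|\langle\chi_j\rangle_\nu|\le e^{-u(N-j)}$ for $0\le j\le N$. Then*
$$\|\nu*\varphi_r\|_1\le e^{-pN+C\sqrt N}.$$

*Proof.* **Step 1: a positive function with small integral.** Let $q_j(x)=\chi_j(x/\sqrt2)^2$ and $g_v(x)=\exp(-\frac12x^2\tanh v)$. By (A.1),
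$$\Gamma_v(x):=\sum_je^{-2vj}q_j(x)=\{\pi(1-e^{-4v})\}^{-1/2}g_v(x).$$
The function $q_j$ has integral $\sqrt2$. It is a combination of $\chi_0,\dots,\chi_{2j}$, with coefficients at most $\sqrt2$ in absolute value. Hence $|\langle q_j\rangle_\nu|\le Ce^{-u(N-2j)}$ when $2j\le N$.

Since $\Gamma_u/\varphi_s$ is constant and $\nu(\mathbb R)\le0$, we have $\sum_je^{-2uj}\langle q_j\rangle_\nu\le0$. It follows that
$$\sum_{2j>N}e^{-2uj}\langle q_j\rangle_\nu\le CNe^{-uN}.$$
As $\langle q_j\rangle_\mu=\sqrt2+\langle q_j\rangle_\nu$, the function $\Omega=\sum_je^{-u(2j-N)_+}q_j$ satisfies
$$\langle\Omega\rangle_\mu+\langle\Omega\rangle_{\gamma_s}\le CN. \tag{B.4}$$

**Step 2: a lower bound for $\Omega$.** We show that for each $x$ there is a $v\in[N^{-1/2},u]$ with
$$e^{vN}g_v(x)\le e^{C\sqrt N}\Omega(x). \tag{B.5}$$
Let $M$ take the value $2j$ with probability $e^{-2vj}q_j(x)/\Gamma_v(x)$. Differentiating $\log\Gamma_v(x)$ in $v$ gives
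$$\bar M:=\mathbb EM=\frac2{e^{4v}-1}+\frac{x^2}{2\cosh^2v},\qquad\operatorname{Var}M=\frac2{\sinh^22v}+\frac{x^2\tanh v}{\cosh^2v}\le N+2\bar M.$$
By the definition of $\Omega$,
$$\Omega(x)=e^{vN}\Gamma_v(x)\,\mathbb Ee^{-W},\qquad W=v(N-M)_++(u-v)(M-N)_+.$$
By Jensen's inequality it suffices to make $\mathbb EW\le C\sqrt N$. The mean $\bar M$ is continuous and decreasing in $v$. Choose $v\in[N^{-1/2},u]$ to bring it as close as possible to $N$.

If $\bar M\le N$, then $\bar M=N$ or $v=N^{-1/2}$. In either case $W\le\sqrt N+u|M-\bar M|$ and $\operatorname{Var}M\le3N$, as required.

If $\bar M>N$, then $v=u$ and $W=u(N-M)_+$. The inequality $(z-a)_+\le z^2/(4a)$, valid for $a>0$, gives
$$\mathbb E(N-M)_+\le\sqrt N+\frac{\operatorname{Var}M}{4(\bar M-N+\sqrt N)}\le2\sqrt N.$$
This proves (B.5).

**Step 3: truncating Mehler's series.** Fix $y$. Write (B.2) as $P(x)+R(x)$, where $P$ contains the terms with $j\le N$. Then $\nu*\varphi_r(y)=\langle P\rangle_\nu+\langle R\rangle_\nu$. Since $p\le u$, the hypothesis gives $|\langle P\rangle_\nu|\le CNe^{-pN}$.

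To bound $R(x)$, take $v$ from Step 2. From $e^{-2vj}\chi_j(x)^2\le\Gamma_v(\sqrt2x)$ we get $|\chi_j(x)|\le CNe^{vj}g_v(x)$. If $v\le p-1/N$, summing over $j>N$ gives
$$|R(x)|\le CN^2e^{(v-p)N}g_v(x). \tag{B.6}$$
If $v>p-1/N$, summing over $j\le N$ gives this bound for $|P(x)|$. In that case we also have
$$|P(x)+R(x)|\le Cg_u(x)\le Ce^{(v-p)N}g_v(x),$$
so (B.6) holds again.

By (B.5), $|R|\le e^{-pN+C\sqrt N}\Omega$ everywhere. Now (B.4) gives $\|\nu*\varphi_r\|_\infty\le e^{-pN+C\sqrt N}$, and Lemma B.1 finishes the proof. ∎

Call a probability measure $\mu$ *admissible* for $(s,t)$ if $d_{\rm Kol}(\mu*\gamma_t,\gamma_{s+t})\le2\varepsilon$. Let $\mu_m$ be the probability measure proportional to
$$\sum_{i=1}^mw_ie^{x_i^2/2}\varphi_s(x_i)\,\delta_{x_i}. \tag{B.7}$$
In the original scale, $\mu_m$ is this measure dilated by $\sqrt{s\tanh u}$.

**Corollary B.1.** *(i) Uniformly over admissible $\mu$, $\|\nu*\varphi_r\|_1\le\varepsilon^{p/u-o(1)}$.*

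*(ii) For large $m$, $\|(\mu_m-\gamma_s)*\varphi_t\|_1\le e^{-2um+C\sqrt m}$.*

*Proof.* For (i), Lemma B.1 and (B.3) verify the hypothesis of the proposition with $N=L/u-O(\log L)$.

For (ii), the measure (B.7) has $\langle\chi_j\rangle_\nu=0$ for $j\le2m-1$. Its mass is at most one, because the even derivatives of $e^{x^2/2}\varphi_s(x)$ are positive. Apply the proposition with $r=t$. The missing mass is at most the resulting $L^1$ norm, so normalizing costs at most a factor of two. ∎

**Remark B.1.** No measure with $m$ atoms has a better exponent than (ii). Given one, let $f$ be $e^{-x^2/2}$ times the square of a degree $m$ polynomial vanishing at the atoms, with $\int f=1$. Then $\langle f\rangle_\nu=-1$, and (B.3) gives $\|\nu*\varphi_t\|_1\ge ce^{-2um}$. So $2u$ is the exact total variation exponent for a normal mixing law in the problem studied by Ma, Wu and Yang (2024).

## Appendix C. Proof of Theorem 2.1

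### C.1 One increment

Return to general $s,t$, and put
$$\ell=\pi\sqrt{2su\tanh u/L},\qquad T=2\pi/\ell.$$

**Lemma C.1.** *For small $\varepsilon$, the following hold uniformly over admissible $\mu$ and $a\in\mathbb R$.*

*(i) For each $\delta\in(0,1)$ there is $c>0$ such that $|\int f\,d\nu|\le\varepsilon^c\|f\|_\infty$ whenever $f$ is bounded and continuous with spectrum in $[-(1-\delta)T,(1-\delta)T]$.*

*(ii) $(\mu+\gamma_s)([a,a+\ell])\le C\ell$.*

*(iii) For each continuous integrable $f$ with spectrum in $[-2\pi,2\pi]$,*
$$\ell^{-1}\int f((x-a)/\ell)\,\mu(dx)=\varphi_s(a)\int f+o(1).$$

*(iv) For bounded continuous $\psi$, $|\int\psi\,d\nu|\le C\ell^3(\|\psi\|_\infty+\|\psi'''\|)$. Here $\|\psi'''\|$ may be either the supremum norm or the total variation norm of the distributional derivative.*

*Proof.* (i) As $r\to0$, $p(r)/r\to\coth u/s$. Also $T^2/2=L\coth u/(su)$. We can therefore fix $r$ so small that
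$$r(1-\delta)^2T^2/2\le(1-\delta)Lp/u.$$
Let $\hat g(\xi)$ be $e^{r\xi^2/2}$ times a smooth cutoff with bounded derivative, equal to one near the stated band and to zero beyond distance one from it. Then $f=f*g*\varphi_r$, and
$$\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le\varepsilon^{-(1-\delta)p/u-o(1)}.$$
Apply Corollary B.1(i).

(ii) Apply (i) to the Fejér kernel $(\sin\pi y/(\pi y))^2$, with $y=(x-a)/(2\ell)$.

(iii) Every such $f$ equals $f*\eta_C$ for a fixed large $C$. Hence $\sum_i\sup_{[i,i+1]}|f|\le C\|f\|_1$, and (ii) gives
$$\Big|\ell^{-1}\int f((x-a)/\ell)\,\nu(dx)\Big|\le C\|f\|_1.$$
By (i), the left side tends to zero when $f$ is replaced by $f((1-\delta)\,\cdot)$. These dilates converge to $f$ in $L^1$ as $\delta\to0$, so it tends to zero for $f$ too. Uniform continuity of $\varphi_s$ handles the integral against $\gamma_s$.

(iv) By (i), $\psi*\eta_T$ contributes at most $C\varepsilon^c\|\psi\|_\infty$. The remainder is
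$$\psi-\psi*\eta_T=T^{-2}\zeta(T\,\cdot)*\psi''',\qquad\zeta=\tfrac12(x_+^2-x_+^2*\eta).$$
The function $\zeta$ is bounded and rapidly decreasing, since $\eta$ has mass one and vanishing first and second moments. This gives the supremum norm version. For the other, (ii) gives $\int|\zeta(T(x-z))|\,|\nu|(dx)\le C/T$ for every $z$. ∎

Let $\Psi$ be the distribution function of $\gamma_{t_1}$. Define
$$\psi_{\alpha,a}(x)=\Psi(\alpha-(x-a)_+),\qquad e(\alpha,a)=\ell^{-2}\int\psi_{\alpha,a}\,d\nu.$$
Also put
$$\ell_m=\pi\sqrt{\frac{s\tanh u}{m+1/2}},\qquad z_m(x)=\frac x{\ell_m}-\frac{m+1}2.$$
By (A.2), $z_m$ is within $o(1)$ of an integer at all atoms of $\mu_m$ in a fixed compact set. Let $\beta$ be the function of period one equal to $(z^2-z+1/6)/2$ on $[0,1]$. It has mean zero, $\beta(0)=1/12$ and $\beta(1/2)=-1/24$.

**Lemma C.2.** *Uniformly over admissible $\mu$ and $\alpha,a\in\mathbb R$,*
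$$-\tfrac1{24}\varphi_{t_1}(\alpha)\varphi_s(a)-o(1)\le e(\alpha,a)\le\tfrac1{12}\varphi_{t_1}(\alpha)\varphi_s(a)+o(1). \tag{C.1}$$
*If $\mu=\mu_m$ is admissible and $m\sim L/(2u)$, then for fixed $\alpha,a$,*
$$e(\alpha,a)=\varphi_{t_1}(\alpha)\varphi_s(a)\,\beta(z_m(a))+o(1). \tag{C.2}$$

*Proof.* Fix $\lambda\in(0,1)$. The derivative of $\psi_{\alpha,a}$ jumps by $-\varphi_{t_1}(\alpha)$ at $a$. Therefore
$$\psi_{\alpha,a}(x)-\varphi_{t_1}(\alpha)\frac{\ell}{2\lambda}e^{-\lambda|x-a|/\ell}$$
is continuously differentiable, and its third derivative has total variation norm at most $C(1+\lambda/\ell)$. Lemma C.1(iv) gives
$$e(\alpha,a)=\varphi_{t_1}(\alpha)\frac{I_\lambda}{2\lambda}+O(\lambda)+o(1),\qquad I_\lambda=\ell^{-1}\int e^{-\lambda|x-a|/\ell}\,\nu(dx). \tag{C.3}$$
By (A.3) and Lemma C.1(iii),
$$\varphi_s(a)\Big(\operatorname{csch}\frac\lambda2-\frac2\lambda\Big)-o(1)\le I_\lambda\le\varphi_s(a)\Big(\coth\frac\lambda2-\frac2\lambda\Big)+o(1).$$
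The two brackets equal $-\lambda/12+O(\lambda^3)$ and $\lambda/6+O(\lambda^3)$. Letting $\varepsilon\to0$ and then $\lambda\to0$ proves (C.1).

For (C.2), note that $\ell_m\sim\ell$, and let $z$ be the fractional part of $z_m(a)$. Consider the rescaled measure $\ell^{-1}\mu_m(a+\ell\,\cdot)$. It has bounded mass on unit intervals, and on bounded sets it is supported within $o(1)$ of $\mathbb Z-z$.

A Fejér kernel centered at one point of this lattice vanishes at all the others. By Lemma C.1(iii), the mass near each fixed lattice point is therefore $\varphi_s(a)+o(1)$. Hence
$$I_\lambda=\varphi_s(a)\Big\{\sum_{i\in\mathbb Z}e^{-\lambda|i-z|}-\frac2\lambda\Big\}+o(1).$$
The sum is $\cosh(\lambda(z-\frac12))/\sinh(\lambda/2)=2/\lambda+2\lambda\beta(z)+O(\lambda^3)$. Substitute this in (C.3) and take the same limits. ∎

### C.2 Upper bounds

Let $S\in\mathcal C(\varepsilon)$ and $k\ge2$. Applying (1) at analyses $k-1$ and $k$ shows that the law of $X_k$ is admissible for $(s_k,t_{k-1})$. The corresponding $\ell$ satisfies $\ell^2=12\Lambda_k/L$.

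Replace $X_1,\dots,X_K$ in turn by independent normal increments. The event $\{S\le b\}$ is monotone in $X_1$, so the first replacement changes its probability by at most $\varepsilon$.

At step $k\ge2$, define $\alpha$ and $a$ from the current, partly replaced vector by
$$\alpha=\min_{i<k}(b_i-S_i+X_1),\qquad\alpha+a=\min_{j\ge k}(b_j-S_j+X_1+X_k). \tag{C.4}$$
These variables do not involve $X_1$ or $X_k$. Given them and $X_k=x$, the probability of $\{S\le b\}$ is $\psi_{\alpha,a}(x)$. Step $k$ therefore contributes
$$\frac{12\Lambda_k}L\,\mathbb E\,e(\alpha,a) \tag{C.5}$$
to $\mathbb P(S\le b)-F(b)$. By (C.1), uniformly over $\mathcal C(\varepsilon)$,
$$d_{\rm Kol}(S,B)\le\frac{1+o(1)}L\sum_{k=2}^K\frac{\Lambda_k}{2\pi\sqrt{t_1s_k}}.$$
This gives the Kolmogorov upper bounds in (a) and (c).

Now fix $b$. By Lemma C.1(iv), every sequence of admissible laws converges weakly to its normal counterpart as $\varepsilon\to0$. So $\mathbb E\varphi_{t_1}(\alpha)\varphi_{s_k}(a)$ converges to its value under $B$. By (C.4), that value is the joint density at $(0,0)$ of $\max_{i<k}(B_i-b_i)$ and $\max_{j\ge k}(B_j-b_j)$. This density equals $\sum_{i<k\le j}F_{ij}(b)$. Together with (C.1) and (C.5), this proves the upper bounds in (b).

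For $d_3$, the first replacement costs $O(\varepsilon L)$, by integration by parts on $[-L,L]$ and the tail bound implied by (1). Each later replacement costs $O(L^{-3/2})$, by Lemma C.1(iv).

### C.3 Lower bounds

Fix $k\ge2$. Let $X_k$ have the law $\mu_m$ for $(s_k,t_{k-1})$, and let the other increments be normal. By Corollary B.1(ii), $S\in\mathcal C(\varepsilon)$ for all $m\ge m_0$, where $m_0=L/(2u)+O(\sqrt L)$. Take $m\ge m_0$ with $m\sim m_0$.

Let $\mathcal E$ be the event that the minima in (C.4) occur at $i=k-1$ and $j=k$. On $\mathcal E$ we have $a=a_0:=b_k-b_{k-1}$. Conditioning on the increments other than the first and the $k$th gives
$$\mathbb E[\varphi_{t_1}(\alpha)\varphi_{s_k}(a);\mathcal E]=F_{k-1,k}(b).$$
Off $\mathcal E$, the variable $a$ equals one of finitely many nondegenerate normal variables, so its law there is absolutely continuous. Since $\beta$ has mean zero and an absolutely convergent Fourier series, the Riemann–Lebesgue lemma gives
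$$\mathbb E[\varphi_{t_1}(\alpha)\varphi_{s_k}(a)\beta(z_m(a));\mathcal E^c]\to0.$$
By (C.2), (C.5) and bounded convergence,
$$\mathbb P(S\le b)-F(b)=\frac{12\Lambda_k}L\big\{F_{k-1,k}(b)\,\beta(z_m(a_0))+o(1)\big\}.$$

We can choose $m=m_0+O(\sqrt{m_0})$ so that $z_m(a_0)$ tends modulo one to either $0$ or $1/2$, as we wish. If $a_0=0$, choose the parity of $m$. Otherwise fix the parity. Then $a_0/\ell_m$ moves in steps of size $o(1)$, and covers an interval of length one as $m$ increases by $O(\sqrt{m_0})$.

This proves the lower bounds in (b), and hence the Kolmogorov lower bound in (a). Taking $b=0$ completes (c).

Finally, let $h(x)=c\,\ell_m^3\cos(2\pi z_m(x_k-x_{k-1}))$, which is a valid test function for small $c$. Tightness and the location of the atoms give $\mathbb Eh(S)\sim c\,\ell_m^3$, while $\mathbb Eh(B)=o(\ell_m^3)$. Thus $d_3(S,B)\ge cL^{-3/2}$. ∎

**Remark C.1.** Let $S$ and a fixed normal vector $B$ have independent increments in $\mathbb R^d$, and suppose that $d_3(S_k,B_k)\le\varepsilon$ for all $k$. Then $d_3(S,B)\le CL^{-3/2}$.

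Indeed, division of characteristic functions shows that those of $X_k$ and $B_k-B_{k-1}$ differ by at most $\sqrt\varepsilon$ on $|\xi|\le T=c\sqrt L$. Also $\mathbb P(|X_k|>L)\le C\varepsilon$. Cut a test function off smoothly outside the ball of radius $L$, and convolve it with a $d$-dimensional version of $\eta_T$. The convolution changes it by $O(T^{-3})$. By Fourier inversion, the two expectations of the result differ by $O((LT)^d\sqrt\varepsilon)$. Now replace the increments one at a time.

## Appendix D. Proof of Theorem 2.2

Let $S\in\mathcal C_D(\varepsilon)$ and $k\ge2$. The law of $A_k$ is admissible for
$$s=s_k-r_k,\qquad t=t_{k-1}+r_k.$$
With $r=r_k<t$, definition (B.1) gives $\tanh u=\tilde\rho_k$ and $\tanh p=1/(D_k\tilde\rho_k)$. By Corollary B.1(i), $X_k$ is within total variation distance $\varepsilon^{p/u-o(1)}$ of $\gamma_{s_k}$. Replacing $X_1$ costs $O(\varepsilon L)$, as before. This proves the upper bound.

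For the lower bound, choose $k$ attaining the minimum in (3), and rescale so that $s=\coth u$. Let $N\sim L/u$ be odd with $N^2e^{-uN}\le\varepsilon$. Give $A_k$ the density
$$(1+\chi_N)\varphi_s, \tag{D.1}$$
and let the other $A_j$ be $\mathcal N(0,s_j-r_j)$. Since $\chi_N$ is odd and bounded by one, (D.1) is a probability density. By (B.2),
$$\nu*\varphi_t(y)=C_te^{-uN}\chi_N(\sigma_ty),\qquad\nu*\varphi_r(y)=C_re^{-pN}e^{-\omega_ry^2}\chi_N(\sigma_ry).$$
The Cauchy–Schwarz inequality and the three-term recurrence give
$$\int(1+|y|)|\chi_N(y)|\,dy\le C\|(1+y^2)\chi_N\|_2\le CN.$$
Hence $\|\nu*\varphi_t\|_1\le\varepsilon$ and $|\mathbb EA_k|\le\varepsilon$ for small $\varepsilon$. In particular, $S\in\mathcal C_D(\varepsilon)$.

The densities of $(S_{k-1},S_k)$ and $(B_{k-1},B_k)$ differ at $(x,y)$ by $\varphi_{t_{k-1}}(x)\,(\nu*\varphi_r)(y-x)$. By (A.2), this difference is at least $cN^{-1/4}e^{-pN}$ on some square of side $cN^{-1/2}$ near the origin.

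The probability of a square is a signed sum of four values of the distribution function, so $d_{\rm Kol}(S,B)\ge cN^{-5/4}e^{-pN}$. A smooth bump of height $cN^{-3/2}$ on the square gives $d_3(S,B)\ge cN^{-11/4}e^{-pN}$. Both lower bounds equal $\varepsilon^{\vartheta+o(1)}$. ∎

## Appendix E. Proofs of the corollaries

### E.1 Proof of Corollary 2.1

Take $X_k\sim\mu_m$ from Section C.3, with $\varepsilon=n^{-1/2}$. Let $Z_1,\dots,Z_n$ be independent standard normals, independent of $X_k$, and let $\bar Z$ be their average over $G_k$. Put $Y_i=Z_i$ outside $G_k$, and
$$Y_i=Z_i-\bar Z+\sqrt n\,X_k/|G_k|,\qquad i\in G_k.$$
Since $\mu_m$ is symmetric, (i) holds. The score vector $S$ is that of Section C.3.

The law $\mu_m$ is supported in $[-C\sqrt L,C\sqrt L]$, and $\|(\mu_m-\gamma_{s_k})*\varphi_{t_{k-1}}\|_1\le\varepsilon$. Its first four moments therefore differ from those of $\gamma_{s_k}$ by $O(\varepsilon L^2)$. The QMLE is the sample mean clipped to $[-1,1]$, so $V=S$ with probability $1-O(1/n)$. Thus $V$ attains the lower bounds.

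For (ii), if $X_k$ had the law $\gamma_{s_k}$, the $Y_i$ would be independent standard normals. A partial sum that includes a fraction $\lambda\in(0,1]$ of $G_k$ has the law of $\sqrt n\,\lambda\{X_k+\mathcal N(0,t_{k-1})\}$ plus an independent normal variable. Every partial sum is therefore within Kolmogorov distance $\varepsilon$ of its normal counterpart. Clipping adds $O(e^{-j/2})$.

For (iii), we have $\xi_i=Y_i/\sqrt n$ and
$$\sum_{i\in G_k}Y_i^2=\sum_{i\in G_k}(Z_i-\bar Z)^2+X_k^2/s_k,$$
which has variance $O(n)$. Also $\tau=O(1)$, $\mathbb E|Y_i|^3=O(1)$ and $\mathbb EQ=O(n^{-1/2})$. So (4) is $O(n^{-1/2})$.

AB's standardization applies to $V$ a matrix that whitens $\operatorname{Cov}S$. This matrix and its inverse are bounded, so the distance in question is at least $c\,d_3(V,\mathcal N(0,\operatorname{Cov}S))$. Since $\operatorname{Cov}S=\operatorname{Cov}B+O(\varepsilon L^2)$, Section C.3 shows that it is at least $cL^{-3/2}$. ∎

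### E.2 Proof of Corollary 3.1

Put $A_k=\sqrt n\,r_k(e^{U_k}-1)$, which has mean zero and variance $s_k-r_k$. Let $S'$ be the vector with increments (2).

Given $U_k$, the variable $\sqrt n(X_k-A_k)$ is a centered Poisson variable with parameter $nr_ke^{U_k}$. The event $|e^{U_k}-1|\le1/2$ has probability $1-O(1/n)$. On it, the Berry–Esseen and Lindeberg bounds place the conditional law of $X_k-A_k$ within $C(n^{-1/2}+|e^{U_k}-1|)$ of $\gamma_{r_k}$ in both distances. Averaging over $U_k$ and replacing the increments one at a time gives $d(S,S')\le Cn^{-1/2}$.

Next, $V_k$ is a nondecreasing function of $S_k$. For $|S_k|\le c\sqrt n$ this function is strictly increasing and equals
$$\sqrt nH_k\log\Big(1+\frac{S_k}{\sqrt nH_k}\Big)=S_k+O(S_k^2/\sqrt n).$$
Second moments are bounded, so $d_3(V,S)=O(n^{-1/2})$. Applying the same coordinatewise map to $B$ moves its distribution function by $O(n^{-1/2})$. Applying it to both $S$ and $B$ changes their Kolmogorov distance by $O(1/n)$. Hence, in both distances and also for each coordinate,
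$$d(V,B)=d(S',B)+O(n^{-1/2}), \tag{E.1}$$
uniformly over the laws of the effects. Theorem 2.2 now gives the upper bound.

For the lower bound, take the $A_j$ of Appendix D with $\varepsilon=n^{-1/2}$. They have normal tail bounds, means $O(n^{-1/2})$ and second moments exactly $s_j-r_j$. Condition each on $|A_j|\le n^{1/4}$, then shift and rescale it to have mean zero and variance $s_j-r_j$. This changes its law by $O(n^{-1/2})$ in Wasserstein distance, and hence changes the law of $S'$ by $O(n^{-1/2})$ in total variation. Set
$$U_j=\log\{1+A_j/(\sqrt n\,r_j)\}$$
and apply (E.1). Here $S$ has bounded fourth moments and $Q\le C\max_j|S_j|/\sqrt n$, so $\mathbb EQ^4=O(n^{-2})$.

For the last assertion, start instead with $A_1$ distributed as $(r_1/r_2)A_2$, and keep this relation when truncating. The effects are then identically distributed. Before truncation, $(r_2/r_1)S_1'$ has the law of $A_2+\mathcal N(0,r_2^2/r_1)$. Since $r_2^2/r_1\ge t_1+r_2$, this is within total variation distance $\varepsilon$ of its normal counterpart. The law of $S'$ has therefore changed by at most $\varepsilon$, and the same lower bound holds. ∎
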